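# Sharp Step-Size Ratios for Shuffling Gradient Descent-Ascent with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhu, So, Cui and Sun showed that shuffling gradient descent-ascent with variance reduction solves nonconvex-strongly concave problems with $n$ components and condition number $\kappa$ in $O(n\kappa^2\epsilon^{-2})$ gradient evaluations. For every data order, they take the dual step $\Omega(\kappa^2)$ times larger than the primal step. We ask how much of this separation is caused by the shuffling itself. For a small normalized dual step $\theta$, we prove that the critical ratio is of order $\kappa+\theta^2\kappa^2$ for the incremental and shuffle-once orders, $\kappa+\theta^4\kappa^2/n^2$ for random reshuffling, and $\kappa$ for sampling with replacement. Tuning the steps improves the complexity to a tight $\Theta(n\kappa^{3/2}\epsilon^{-2})$ for the first two orders. For random reshuffling it gives $O((n\kappa+\sqrt n\,\kappa^{5/4})\epsilon^{-2})$, which is tight when $\kappa$ exceeds a constant multiple of $n^2$. The last lower bound comes from an instance on which the algorithm cycles for *every* sequence of permutations. Thus, on very ill-conditioned problems, random reshuffling is an optimal shuffling rule for this algorithm, yet it is polynomially slower in the worst case than sampling with replacement.

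## I. Introduction

Finite-sum minimax problems arise in robust learning, adversarial training and reinforcement learning. We consider

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{P}$$

where each $f_i$ is $l$-smooth, and $f$ is $\mu$-strongly concave in $y$ but possibly nonconvex in $x$ (NC-SC). Let $\kappa=l/\mu$.

Gradient descent-ascent (GDA) needs a large ratio $r$ between its dual and primal steps. The standard global analysis takes $r=\Theta(\kappa^2)$ [2]. Locally, $\Theta(\kappa)$ is necessary and sufficient [3]. If strong concavity is weakened to the Polyak–Łojasiewicz condition, $\Omega(\kappa^2)$ is necessary even with exact gradients [4].

In practice the components are usually visited in shuffled passes. The common schemes are a fixed order (incremental gradient, IG), one reused random order (shuffle once, SO), and a fresh random order in each pass (random reshuffling, RR). Shuffling methods for minimax problems were studied in [5]–[7], and shuffling with variance reduction for minimization in [8]. Jiang et al. [1] combined the two for (P). With $r\ge14\kappa^2$, they obtained complexity $O(n\kappa^2\epsilon^{-2})$ for all three schemes, and they attributed the large ratio to the asymmetry of NC-SC problems. Their analysis does not distinguish between data orders, which suggests a question:

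*Once the variance is reduced, does sampling without replacement itself force extra timescale separation, and how much does each order force?*

We show that it does, and we determine the amount. Let $\theta$ be $l$ times the total dual step of one pass. In the table, complexities are coefficients of $l\Delta\epsilon^{-2}$, where $\Delta$ is the initial gap. The lower bounds assume $n\ge3$ and $\kappa\ge32$.

| Scheme | Critical ratio for small $\theta$ | Gradient complexity |
|---|---|---|
| IG, SO, RR in [1] | $O(\kappa^2)$ | $O(n\kappa^2)$ |
| IG, SO | $\Theta(\kappa+\theta^2\kappa^2)$ | $\Theta(n\kappa^{3/2})$ |
| RR | $\Theta(\kappa+\theta^4\kappa^2/n^2)$ | $\Theta(n\kappa+\sqrt n\,\kappa^{5/4})$ † |
| With replacement (WR) | $\Theta(\kappa)$ | $O(n^{2/3}\kappa)$ |

† This lower bound covers all steps with $\theta\le1$, which includes the range in [1]. It covers all constant steps when $\kappa\ge Cn^2$.

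The paper makes three contributions.

- We prove that the ratios in the table suffice. The resulting complexities improve on [1] for each scheme, and on the coefficient $n^{2/3}\kappa^2$ known for the with-replacement method [9]. They are measured by the Moreau envelope. A final refinement, whose cost is independent of $\epsilon$, gives the stationarity notion of [1].
- We prove that these ratios are necessary, by constructing exact periodic orbits. Although the average $f$ is a convex-concave quadratic, the bias caused by the order sustains a primal-dual oscillation.
- The instance for RR defeats every sequence of permutations, including adaptively chosen ones. For $\kappa\gg n^2$, every shuffling rule is therefore slower in the worst case than both sampling with replacement and full-gradient GDA.

The lower bounds concern this algorithm. Proximal methods with unrestricted sampling have smaller oracle complexity [10], [11].

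Several ingredients have precedents. De Sa [12] gave minimization examples in which RR loses to sampling with replacement. Banman et al. [13] showed that correlated samples can drive momentum methods into resonance. Our potential adapts the Moreau envelope [14] and the saddle envelope [15], with the sign of the dual proximal term reversed. The swapping argument follows [16], the use of roots-of-unity cycles as counterexamples follows [17], and the final refinement is standard [10], [18].

Throughout, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants. We write $z=(x,y)$, $g=\nabla_xf$ and $h=\nabla_yf$.

Sections II and III describe the problem and the algorithm. Section IV proves the sufficient conditions, Section V proves the necessary ones, and Section VI concludes.

## II. Problem Setup and Preliminaries

**Assumption 2.1.** Each $\nabla f_i$ is $l$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave, and $\Phi(x):=\max_yf(x,y)$ has a finite infimum $\Phi^*$.

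As in [1], the individual components need not be concave in $y$. The smoothness convention there differs from ours by at most a factor $\sqrt2$. An *instance* is a problem satisfying Assumption 2.1, in any finite dimensions, together with an initial point. Its gap is

$$\Delta:=[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-f(x_0,y_0)].$$

**Lemma 2.1** ([2, Lemma 4.3]). *The maximizer $y^*(x)$ is unique, $\nabla\Phi(x)=g(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa l$-Lipschitz.*

The function $\Phi+\frac l2\|\cdot\|^2$ is a maximum of convex functions. Hence $\hat x:=\arg\min_u\{\Phi(u)+l\|u-x\|^2\}$ minimizes an $l$-strongly convex function.

**Definition 2.1.** The *envelope residual* is $\mathcal G(x):=2l\|x-\hat x\|=\|\nabla\Phi(\hat x)\|$. A point $x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$.

Strong convexity and Lemma 2.1 give $\frac12\mathcal G(x)\le\|\nabla\Phi(x)\|\le(1+\kappa)\mathcal G(x)$. So the two measures vanish together, and lower bounds for $\mathcal G$ also apply to $\|\nabla\Phi\|$.

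In the lemmas, propositions and proofs below we normalize $l=1$, so that $\mu=1/\kappa$. The function $f+\frac12\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so monotonicity of its saddle operator gives

$$\langle g(z)-g(z'),x-x'\rangle-\langle h(z)-h(z'),y-y'\rangle\ge-\|x-x'\|^2+\mu\|y-y'\|^2.\tag{1}$$

The counterexamples use the Whitney–Glaeser extension theorem.

**Lemma 2.2** ([19]). *Let $E\subset\mathbb R^k$ be closed, with $k\le3$. Suppose $\phi:E\to\mathbb R$ and $F:E\to\mathbb R^k$ satisfy, for all $p,p'\in E$,*

$$\|F(p)-F(p')\|\le L\|p-p'\|,\qquad|\phi(p')-\phi(p)-\langle F(p),p'-p\rangle|\le L\|p-p'\|^2.$$

*Then some function on $\mathbb R^k$ with $CL$-Lipschitz gradient has value $\phi$ and gradient $F$ on $E$.*

## III. The Algorithm and Its Sampling Schemes

Given step sizes $\eta_1,\eta_2>0$, put

$$a=\frac{\eta_1}n,\quad s=\frac{\eta_2}n,\quad r=\frac{\eta_2}{\eta_1},\quad\theta=l\eta_2,\quad\Gamma=\operatorname{diag}(-aI,\,sI).$$

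**Algorithm 1** (Jiang et al. [1]). In epoch $t=0,1,\dots$, set $z_t^0=z_t$ and choose indices $\pi_0,\dots,\pi_{n-1}$. For $j=0,\dots,n-1$, compute

$$z_t^{j+1}=z_t^j+\Gamma\big[\nabla f(z_t)+\nabla f_{\pi_j}(z_t^j)-\nabla f_{\pi_j}(z_t)\big].\tag{2}$$

Then set $z_{t+1}=z_t^n$.

An epoch costs $\Theta(n)$ gradient evaluations. A *shuffling rule* is any rule, possibly random or adaptive, whose indices form a permutation in each epoch. IG, SO and RR are examples. In WR the indices are independent and uniform. Full-gradient GDA is the case of a single component.

**Definition 3.1.** A pair $(\eta_1,\eta_2)$ is *admissible* for a scheme if, on every instance with the given $n,l,\mu$, the event $\inf_t\mathcal G(x_t)=0$ has positive probability.

This requirement is deliberately weak, which strengthens the necessary conditions of Section V. The schemes differ through one *bias parameter*:

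$$\beta:=\begin{cases}\theta&\text{for IG, SO, or an arbitrary shuffling rule},\\ \theta^2/n&\text{for RR},\\ 0&\text{for WR}.\end{cases}\tag{3}$$

**Remark 3.1.** A heuristic predicts the threshold. On $f=l\,xy-\frac\mu2y^2$, the iterates rotate by an angle of order $\theta/\sqrt r$ per epoch and lose a fraction of order $\theta/\kappa$ of their amplitude. A relative bias $\beta$ in the dual step can restore a fraction $\beta\theta/\sqrt r$. The two effects balance at $r\approx\beta^2\kappa^2$.

## IV. Convergence Analysis

Assume $r\ge8\kappa$ throughout this section. Define

$$Q_z(u,v):=f(u,v)+\|u-x\|^2+\tfrac1r\|v-y\|^2,\qquad M(z):=\min_u\max_vQ_z(u,v).$$

Since $2/r\le\mu/4$, the function $Q_z$ is strongly convex-strongly concave despite the positive sign of its last term. Let $(u,v)$ be its saddle point, and put $X=x-u$ and $Y=y-v$. Then

$$g(u,v)=2X,\qquad h(u,v)=2Y/r.\tag{4}$$

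The potential and its dissipation are

$$\mathcal P:=M-\Phi^*-\tfrac\mu{36}(f-\Phi^*),\qquad\mathcal D:=\|X\|^2+\mu\|Y\|^2+\mu\|g\|^2+\mu r\|h\|^2,$$

where $f,g,h$ are evaluated at $z$. We also use the norm $|z|_r^2:=\|x\|^2+\|y\|^2/r$.

### A. Descent Properties of the Potential

**Lemma 4.1.** *The following statements hold.*

1. *The map $z\mapsto(X,Y)$ is $3$-Lipschitz in $|\cdot|_r$, and $\nabla M=(2X,2Y/r)$.*
2. *$\mathcal P\ge0$ and $\mathcal P(z_0)\le2\Delta$.*
3. *$\langle\nabla\mathcal P,\Gamma\nabla f\rangle\le-a\mathcal D/36$.*
4. *With $\hat z=(\hat x,y^*(\hat x))$, we have $\mathcal G(x)^2\le8\mathcal D(z)$ and $\|z-\hat z\|^2\le6\kappa\mathcal D(z)$.*

*Proof.* 1) Take two points $z,z'$ and let $\delta$ denote differences. Applying (1) and (4) to their saddle points gives

$$\|\delta u\|^2+(\mu-\tfrac2r)\|\delta v\|^2\le2\langle\delta u,\delta x\rangle-\tfrac2r\langle\delta v,\delta y\rangle\le2|(\delta u,\delta v)|_r\,|\delta z|_r.$$

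Since $\mu-2/r\ge1/r$, the saddle point is $2$-Lipschitz and $(X,Y)$ is $3$-Lipschitz. The saddle inequalities give

$$(Q_{z'}-Q_z)(u',v)\le M(z')-M(z)\le(Q_{z'}-Q_z)(u,v').$$

Both bounds equal $\langle(2X,2Y/r),z'-z\rangle+o(\|z'-z\|)$, which proves the gradient formula.

2) We have $M(z)\ge Q_z(u,y^*(u))\ge\Phi(u)+\|X\|^2$. Smoothness of $\Phi$ gives $\|\nabla\Phi(u)\|^2\le4\kappa(\Phi(u)-\Phi^*)$, and hence

$$f(z)-\Phi^*\le\Phi(x)-\Phi^*\le2(\Phi(u)-\Phi^*)+2\kappa\|X\|^2\le2\kappa(M(z)-\Phi^*).$$

Thus $\mathcal P\ge0$. For the upper bound, write $y^*=y^*(x)$. Every $v'$ satisfies

$$Q_z(x,v')\le\Phi(x)-\tfrac\mu2\|v'-y^*\|^2+\tfrac2r\|v'-y^*\|^2+\tfrac2r\|y-y^*\|^2\le2\Phi(x)-f(z).$$

So $M(z_0)-\Phi^*\le\Delta$. Also $\Phi^*-f(z_0)\le\Delta$, and the bound follows.

3) Applying (1) to $z$ and $(u,v)$ gives $\langle g,X\rangle-\langle h,Y\rangle\ge\|X\|^2+\frac\mu2\|Y\|^2$. By part 1,

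$$\Gamma\nabla\mathcal P=a\big(-2X+\tfrac\mu{36}g,\;2Y-\tfrac{\mu r}{36}h\big).\tag{5}$$

Therefore

$$\langle\nabla\mathcal P,\Gamma\nabla f\rangle\le-a\big(2\|X\|^2+\mu\|Y\|^2-\tfrac\mu{36}\|g\|^2+\tfrac{\mu r}{36}\|h\|^2\big).$$

By (4), $\|g\|\le3\|X\|+\|Y\|$, so $\frac\mu{18}\|g\|^2\le\|X\|^2+\frac\mu9\|Y\|^2$. This proves the claim.

4) Write $\hat z=(\hat x,\hat y)$. We have $g(\hat z)=2(x-\hat x)$ and $h(\hat z)=0$. Applying (1) to $(u,v)$ and $\hat z$ gives

$$\|u-\hat x\|^2+\mu\|v-\hat y\|^2\le\tfrac2r\|Y\|\|v-\hat y\|\le\mu\|Y\|\|v-\hat y\|.$$

Hence $\|v-\hat y\|\le\|Y\|$ and $\|u-\hat x\|^2\le\mu\|Y\|^2$. It follows that $\|x-\hat x\|^2\le2\mathcal D$ and $\|y-\hat y\|^2\le4\kappa\mathcal D$. ∎

Now fix an epoch and drop the subscript $t$. Define

$$\xi_i(z):=\nabla(f_i-f)(z)-\nabla(f_i-f)(z^0),\qquad\psi_i(z):=\langle\Gamma\nabla\mathcal P(z),\xi_i(z)\rangle.$$

Each $\xi_i$ is $2$-Lipschitz and vanishes at $z^0$. Both $\sum_i\xi_i$ and $\sum_i\psi_i$ vanish identically. The update (2) reads $z^{j+1}=z^j+\Gamma(\nabla f+\xi_{\pi_j})(z^j)$.

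**Lemma 4.2.** *If $s\le c$, then*

$$\mathcal P(z^{j+1})\le\mathcal P(z^j)-\tfrac a{72}\mathcal D(z^j)+\psi_{\pi_j}(z^j)+C\mu s^2\|z^j-z^0\|^2.$$

*Proof.* By Lemma 4.1(1), the first-order Taylor remainder of $\mathcal P$ for an increment $e=(e_x,e_y)$ is at most

$$3|e|_r^2+\tfrac\mu{72}\|e\|^2\lesssim\|e_x\|^2+\mu\|e_y\|^2.$$

Take $e=z^{j+1}-z^j$. Since $a\le\mu s$ and $s=ra$, the right side is at most a constant times

$$a^2\|g\|^2+\mu s^2\|h\|^2+\mu s^2\|\xi_{\pi_j}\|^2\le as\,\mathcal D(z^j)+4\mu s^2\|z^j-z^0\|^2.$$

For small $s$, half of the decrease in Lemma 4.1(3) absorbs the first term. ∎

### B. Bounding the Bias of Each Scheme

Put $\lambda=\sqrt{r/\kappa}$ and $\Lambda=1+\kappa/\sqrt r$. In the Euclidean norm, $X$ is $3$-Lipschitz and $Y$ is $3\sqrt r$-Lipschitz. We also have $\lambda\Lambda=\lambda+\sqrt\kappa$ and $\lambda^2\Lambda=\mu r+\sqrt r$. The definition of $\mathcal D$ and (5) therefore give

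$$\|\Gamma\nabla f\|\le\frac{2s}\lambda\sqrt{\mathcal D},\quad\operatorname{Lip}(\sqrt{\mathcal D})\lesssim\lambda,\quad\|\Gamma\nabla\mathcal P\|\lesssim a\lambda\Lambda\sqrt{\mathcal D},\quad\operatorname{Lip}(\Gamma\nabla\mathcal P)\lesssim a\lambda^2\Lambda.\tag{6}$$

Let $\mathbb E_t$ denote expectation conditional on the preceding epochs.

**Lemma 4.3.** *Let $\theta\le c$, $\mathcal D_0=\mathcal D(z^0)$ and $R=4\theta\sqrt{\mathcal D_0}/\lambda$. For $0\le j<n$,*

$$\|z^j-z^0\|\le R,\qquad\mathcal D(z^j)\ge\mathcal D_0/2,\qquad|\mathbb E_t\psi_{\pi_j}(z^j)|\lesssim a\beta\Lambda\mathcal D_0.$$

*Proof.* For any indices, (2) gives

$$\max_j\|z^j-z^0\|\le n\|\Gamma\nabla f(z^0)\|+\theta\max_j\|z^j-z^0\|.$$

Together with (6) and $\theta\le1/2$, this proves the first claim.

Let $B$ be the ball of radius $R$ about $z^0$. By (6), $\sqrt{\mathcal D}=(1+O(\theta))\sqrt{\mathcal D_0}$ on $B$, which proves the second claim. Again by (6), the Lipschitz constant of each $\psi_i$ on $B$ is at most

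$$L_B\lesssim a\lambda\Lambda\sqrt{\mathcal D_0}+a\lambda^2\Lambda R\lesssim a\lambda\Lambda\sqrt{\mathcal D_0}.$$

In particular, $L_BR\lesssim a\theta\Lambda\mathcal D_0$.

For an arbitrary rule, $\psi_i(z^0)=0$ gives $|\psi_{\pi_j}(z^j)|\le L_BR$. For WR, the index $\pi_j$ is uniform and independent of $z^j$, so the expectation is zero.

For RR, let $\pi^{(k)}$ be $\pi$ with positions $j$ and $k$ exchanged. Each $\pi^{(k)}$ is uniformly distributed and $\sum_i\psi_i=0$, so

$$\mathbb E_t\psi_{\pi_j}(z^j(\pi))=\frac1n\sum_{k=0}^{n-1}\mathbb E_t\big[\psi_{\pi_k}(z^j(\pi^{(k)}))-\psi_{\pi_k}(z^j(\pi))\big].$$

If $k\ge j$, the two iterates coincide. If $k<j$, the first $j$ steps of the two runs use different components only at step $k$. That step separates the runs by at most $2sR$, and each later step is $(1+s)$-Lipschitz. The iterates therefore differ by at most $2e^\theta sR\le4sR$. So the expectation has magnitude at most $4sL_BR\lesssim a\,s\theta\,\Lambda\mathcal D_0$, and $s\theta=\theta^2/n$. ∎

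### C. Convergence Theorem

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\beta$ be given by (3), and suppose*

$$\theta\le c_0,\qquad r\ge C_0(\kappa+\beta^2\kappa^2).$$

*Then, on every instance, Algorithm 1 satisfies*

$$\sum_{t=0}^\infty\mathbb E\,\mathcal G(x_t)^2\lesssim\frac\Delta{\eta_1}.$$

*In particular, $\nabla\Phi(x_t)\to0$ almost surely.*

*Proof.* Sum Lemma 4.2 over an epoch and apply Lemma 4.3. Since $\mu s^2R^2=16as\theta^2\mathcal D_0$, we obtain

$$\mathbb E_t\mathcal P(z_{t+1})\le\mathcal P(z_t)-\eta_1\Big(\frac1{144}-C\beta-\frac{C\beta\kappa}{\sqrt r}-Cs\theta^2\Big)\mathcal D(z_t).$$

The bracket is at least $1/200$ when $c_0$ is small and $C_0$ is large. Telescoping and Lemma 4.1(2) give

$$\sum_t\mathbb E\,\mathcal D(z_t)\le400\Delta/\eta_1.\tag{7}$$

Lemma 4.1(4) completes the proof. ∎

Sampling with replacement also tolerates larger steps.

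**Proposition 4.1.** *For WR with $\theta\le cn^{1/3}$ and $r\ge8\kappa$, we have $\sum_t\frac1n\sum_{j<n}\mathbb E\,\mathcal D(z_t^j)\lesssim\Delta/\eta_1$.*

*Proof.* Put $\Sigma=\sum_{j<n}\mathbb E_t\mathcal D(z^j)$ and $U=\max_{j<n}\mathbb E_t\|z^j-z^0\|^2$. The errors $\xi_{\pi_j}(z^j)$ are martingale differences, so (6) gives $U\le8ns^2\Sigma/\lambda^2+8ns^2U$. Since $ns^2\le c^2$, we get $U\lesssim ns^2\Sigma/\lambda^2$.

Now sum Lemma 4.2 over the epoch. The terms $\psi_{\pi_j}$ have mean zero. The last terms total at most $Cn\mu s^2U\lesssim a(\theta^3/n)\Sigma$. For small $c$ this yields $\mathbb E_t\mathcal P(z_{t+1})\le\mathcal P(z_t)-a\Sigma/144$, which telescopes. ∎

**Corollary 4.1.** *Algorithm 1 followed by one refinement returns $\tilde x$ with $\mathbb E\|\nabla\Phi(\tilde x)\|^2\le\epsilon^2$ using $O(K\,l\Delta\epsilon^{-2}+n\kappa\log2\kappa)$ gradient evaluations, where*

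$$K=\begin{cases}n\kappa^{3/2}&\text{for every shuffling rule},\\ n\kappa+\sqrt n\,\kappa^{5/4}&\text{for RR},\\ n^{2/3}\kappa&\text{for WR}.\end{cases}$$

*Proof.* Take $r=C\kappa$. In the three cases, take $\theta$ to be a small constant times $\kappa^{-1/2}$, $\min\{1,\sqrt n\,\kappa^{-1/4}\}$ and $n^{1/3}$, respectively. Then $n/\eta_1=O(K)$. Run $\lceil C\Delta/(\eta_1\epsilon^2)\rceil$ epochs. Let $z$ be a uniformly chosen epoch starting point, or for WR a uniformly chosen inner iterate. By (7) or Proposition 4.1, $\mathbb E\mathcal D(z)\le\epsilon^2/25$.

The refinement applies the extragradient method, started at $z$, to $\min_u\max_v\{f(u,v)+\|u-x\|^2\}$. This problem is $3$-smooth and $\mu$-strongly convex-strongly concave, and its saddle point is $\hat z$. On such a problem, each extragradient iteration contracts the squared distance to the saddle point by a factor $1-c/\kappa$ [20]. By Lemma 4.1(4), $O(\kappa\log2\kappa)$ iterations give $\|\tilde x-\hat x\|^2\le\mathcal D(z)/\kappa^2$. Then

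$$\|\nabla\Phi(\tilde x)\|\le\mathcal G(x)+2\kappa\|\tilde x-\hat x\|\le5\sqrt{\mathcal D(z)}.\qquad∎$$

**Remark 4.1.** Treating $f$ as a single component gives the benchmark $K=n\kappa$ for full-gradient GDA.

## V. Non-Convergence Analysis

We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$, and write $\mathrm i$ for the imaginary unit. In Lemma 5.1 and Proposition 5.1, $\Phi$ is a positive multiple of $|x|^2$. Hence $\mathcal G(x)$ is a positive multiple of $|x|$.

### A. Restrictions from Quadratic Instances

The first condition below is the local obstruction identified in [3].

**Lemma 5.1.** *Let $\kappa\ge32$. For any scheme, admissibility requires $r>\kappa/4$ and $s<8$. For IG, it also requires $\theta\le512$.*

*Proof.* Suppose a real $2\times2$ matrix has a nonzero upper-right entry and an eigenvalue of modulus at least one. The corresponding eigenvector $(x,y)\in\mathbb C^2$ has $x\ne0$, and $|x|$ never decreases along its orbit. It suffices to exhibit such a matrix as the step map or the epoch map.

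If $r\le\kappa/4$, take all $f_i=-\frac18|x|^2+\frac14\langle x,y\rangle-\frac\mu2|y|^2$. The step matrix has upper-right entry $-a/4$ and determinant $1+\frac a4-s\mu+as(\frac1{16}-\frac\mu4)\ge1$.

If $s\ge8$, take all $f_i=\frac14\langle x,y\rangle-\frac14|y|^2$. The step matrix has upper-right entry $-a/4$ and trace $2-s/2\le-2$.

Finally, consider IG with $s<8$ and $\theta>512$, so that $n>64$. Let $m\in[\frac1{16},\frac18]$ and $f_{\pi_j}=b\langle x,y\rangle-\frac{m_j}2|y|^2$. Here $m_j=-m$ in the last $\lfloor n/4\rfloor$ positions and $m_j=m$ elsewhere. The mean of the $m_j$ satisfies $\bar m\ge m/2\ge\mu$.

For $b=0$ and $(x^0,y^0)=(0,1)$, the inner iterates are $y^j=1-\bar mu_j$, where

$$u_0=0,\qquad u_{j+1}=(1-sm_j)u_j+s.$$

All $u_j$ are nonnegative, and each of the last $\lfloor n/4\rfloor$ steps adds at least $s$. Hence $u_n\ge\theta/8$, and the epoch matrix has the eigenvalue $y^n<-1$.

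For general $b$, the upper-right entry of the epoch matrix is $-ab\sum_{j<n}y^j$. At $b=0$, the sum is a polynomial in $m$ that equals $n$ at $m=0$, so we can choose $m$ for which it is nonzero. By continuity, any sufficiently small $b>0$ gives the required matrix. ∎

### B. Periodic Orbits Sustained by Shuffling

We first show that a small forcing term turns the damped rotation of GDA into an exact cycle. For an integer $N\ge1$, put

$$\omega=\frac{2\pi}N,\qquad\nu=\frac\omega n,\qquad\delta=\omega+\frac{\mu\theta}\omega.$$

**Lemma 5.2.** *Let $\delta\le c$, and let $\sigma_0,\dots,\sigma_{n-1}\in[0,9/n]$ sum to one. There are $\zeta\in\mathbb C$ with $|\zeta|\lesssim\omega\delta$ and a solution of*

$$p^{j+1}=p^j-\nu y^j,\qquad y^{j+1}=y^j+\nu p^j-\mu sy^j+\sigma_j\zeta\qquad(0\le j<n)\tag{8}$$

*with $p^0\ne0$ and $(p^n,y^n)=e^{\mathrm i\omega}(p^0,y^0)$. Moreover, the points $P_{tn+j}:=e^{\mathrm i\omega t}y^j$ satisfy*

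$$|P_J-P_{J'}|\ge\frac\nu{2\pi}\operatorname{dist}(J-J',Nn\mathbb Z).\tag{9}$$

*Proof.* Take $y^0=1$, $p^0=\mathrm i+\chi$ and $\zeta=\omega\zeta'$, with $|\chi|,|\zeta'|\le1$. Since $\mu s\le\delta\nu$, each increment in (8) is $O(\nu(1+|p^j|+|y^j|))$. The discrete Gronwall inequality gives $p^j=\mathrm i+\chi+O(\omega)$ and $y^j=1+O(\omega)$. Summing (8), we obtain

$$\omega^{-1}\big[(p^n,y^n)-e^{\mathrm i\omega}(p^0,y^0)\big]=(-\mathrm i\chi,\ \chi+\zeta')+O(\delta).$$

The left side is affine in $(\chi,\zeta')$. The error is therefore affine as well, and all its coefficients are $O(\delta)$. The displayed linear map is invertible, so for small $\delta$ the left side vanishes at some $(\chi,\zeta')=O(\delta)$. This gives the closed orbit.

For this solution, $|y^j|\ge\frac12$ and $y^{j+1}/y^j=1+\nu(\mathrm i+O(\delta))$. Each step thus increases the argument by an amount in $[\nu/2,2\nu]$. The total increase over an epoch lies in $[\omega/2,2\omega]$ and is congruent to $\omega$ modulo $2\pi$, so it equals $\omega$. The $Nn$ points $P_J$ therefore wind around the origin exactly once. Two points of modulus at least $\frac12$ at angular distance $\vartheta\le\pi$ are at least $\vartheta/\pi$ apart, which gives (9). ∎

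Next we build components whose order bias produces exactly this forcing.

**Proposition 5.1.** *There is an absolute constant $c_*>0$ with the following property. Let $\tau=\min\{1,\theta\}$ and $0<\alpha\le\tau$, and suppose*

$$\mu\theta\le c_*\alpha^2,\qquad r\le c_*\alpha^2\kappa^2.\tag{10}$$

1. *If $n\ge2$, then for each fixed permutation there is an instance on $\mathbb R^2\times\mathbb R^2$ on which IG keeps $\mathcal G(x_t)$ equal to a positive constant.*
2. *If $n\ge3$ and $\alpha\le s\tau$, there is an instance on $\mathbb R^2\times\mathbb R^{n+2}$ on which $\mathcal G(x_t)$ equals a positive constant for every sequence of permutations.*

*Proof.* Let $\gamma>0$ be a small absolute constant, fixed last, and put $c_*=\gamma^2/64$. Let $\omega_0=\mu\theta/(\gamma\alpha)\le\gamma\alpha/64$, and choose $N$ so that $\omega\in[\omega_0,2\omega_0]$. Then (10) gives

$$\delta\le2\gamma\alpha,\qquad b:=\frac{\omega\sqrt r}\theta\le\frac14,\qquad\mu\le\frac\tau{4\theta}\le\frac14.\tag{11}$$

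The function $f^\circ(x,y)=b\langle x,y\rangle-\frac\mu2|y|^2$ is $\frac12$-smooth. In the variable $p=\sqrt r\,x$, GDA on $f^\circ$ with steps $(a,s)$ is (8) without the forcing. We start at $x_0=p^0/\sqrt r$ and $y_0=y^0$.

We will take $f_i=f+q_i$, where the $q_i$ are $\frac12$-smooth, independent of $x$, and sum to zero. The bracket in (2) then equals $\nabla f(z_t^j)+\nabla q_{\pi_j}(z_t^j)-\nabla q_{\pi_j}(z_t)$. It suffices to ensure that, along the orbit,

$$s\big[\nabla_yq_{\pi_j}(z_t^j)-\nabla_yq_{\pi_j}(z_t)\big]=e^{\mathrm i\omega t}\sigma_j\zeta.\tag{12}$$

Induction then gives $y_t^j=P_{tn+j}$ and $x_t=e^{\mathrm i\omega t}x_0\ne0$.

*Part 1.* Take $f=f^\circ$. Let $m=\lfloor n/2\rfloor$, $k=\lceil n/4\rceil\le m$ and $\mathcal J=\{m,\dots,m+k-1\}$. Apply Lemma 5.2 with $\sigma_j=1/k$ on $\mathcal J$ and $\sigma_j=0$ elsewhere.

Fix $j\in\mathcal J$ and consider the points $P_J$ with $J\equiv0$, $j-m$ or $j\pmod n$. Prescribe the value zero at all of them. Prescribe the gradient $e^{\mathrm i\omega t}\sigma_j\zeta/s$ at $P_{tn+j}$, and the gradient zero at the others.

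The nonzero gradients have size $O(\omega\delta/\theta)$. Their indices are at cyclic distance at least $n/4$ from all other selected indices. By (9), the corresponding points are at distance at least $\omega/(8\pi)$ from all other selected points. So Lemma 2.2 applies with $L=O(\delta/\theta)=O(\gamma)$.

Let $q_{\pi_j}(y)$ be the extension, and set $q_{\pi_{j-m}}=-q_{\pi_j}$. Set all remaining $q_i$ to zero. These functions sum to zero, are $\frac12$-smooth for small $\gamma$, and satisfy (12).

*Part 2.* We add a dual variable $w\in\mathbb R^n$, initially zero, that records which components have been visited. Take

$$f(x,y,w)=f^\circ(x,y)-\frac\tau{8\theta}\|w\|^2.$$

By (11), $f$ is $\frac12$-smooth and $\mu$-strongly concave in $(y,w)$. An ascent step on $f$ multiplies $w$ by $\rho=1-\tau/(4n)$, and $\frac34\le\rho^n\le1-\tau/8$.

*Step 1: the forcing profile.* Define

$$d_j=\min\{j,n-j\},\qquad S_j=\sum_{k<j}\rho^{-1-k}d_k,\qquad S=\sum_{j<n}S_j.$$

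Then $S_j\le n^2/3$. Since $n\ge3$,

$$S\ge\sum_{k<n}(n-1-k)d_k=\frac{n-2}2\Big\lfloor\frac{n^2}4\Big\rfloor\ge\frac{n^3}{27}.$$

So Lemma 5.2 applies with $\sigma_j=S_j/S$. For a small absolute constant $c_1\le1$, put

$$A=\frac{c_1\tau}\theta,\qquad G=-\frac{n\zeta}{s^2A\nu S},\qquad W=9c_1\nu.$$

We have $|G|\lesssim\delta/(c_1s\tau)\le2\gamma/c_1$. Once $c_1$ is fixed, we take $\gamma$ small enough that $|G|\le c_1$.

*Step 2: the components.* For $J=tn+j$ with $0\le j<n$, put

$$\varphi_J=A\nu d_j,\qquad G_J=G\rho^{-j}e^{\mathrm i\omega t}.$$

At each point $(P_J,\upsilon)\in\mathbb R^3$ with $|\upsilon|\le W$, prescribe the value $\varphi_J\upsilon$ and the gradient $(G_J\upsilon,\varphi_J)$.

We check the hypotheses of Lemma 2.2 for two such points $(P_J,\upsilon)$ and $(P_{J'},\upsilon')$. Write $D=|P_J-P_{J'}|$. We have $|G_J|\le2c_1$, and (9) gives $|\varphi_J-\varphi_{J'}|\le2\pi c_1D$. If $D>0$, then (9) also gives $W\lesssim D$. The gradients therefore differ by $O(c_1(D+|\upsilon-\upsilon'|))$. The Taylor remainder is

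$$(\varphi_{J'}-\varphi_J)\upsilon'-\upsilon\langle G_J,P_{J'}-P_J\rangle=O(c_1WD)=O(c_1D^2).$$

Thus, for small $c_1$, Lemma 2.2 gives a $\frac14$-smooth extension $\Psi$. Define

$$q_i(y,w)=\Psi(y,w_i)-\frac1n\sum_{k=1}^n\Psi(y,w_k).$$

These functions are $\frac12$-smooth and sum to zero. Let $e_i$ be the $i$th basis vector and $\mathbf 1$ the all-ones vector. Whenever $y=P_J$, $\|w\|_\infty\le W$ and $\sum_kw_k=0$, we have

$$\nabla_yq_i=G_Jw_i,\qquad\nabla_wq_i=\varphi_J(e_i-\mathbf 1/n).\tag{13}$$

*Step 3: the trajectory.* Suppose that all iterates so far follow the orbit and satisfy the conditions for (13). Since $\varphi_{tn}=0$, the update of $w$ is

$$w_t^{j+1}=\rho w_t^j+sA\nu d_j(e_{\pi_j}-\mathbf 1/n).\tag{14}$$

This preserves $\sum_kw_k=0$. Each index is used once per epoch, so the absolute inputs to any coordinate total at most $sA\omega$ per epoch. Older inputs decay by a factor $\rho^n\le1-\tau/8$ per epoch. Hence

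$$\|w_t^{j+1}\|_\infty\le sA\omega(1+8/\tau)\le W.$$

Because $\pi_j$ has not been used earlier in the epoch, its coordinate has received only the terms $-\mathbf 1/n$ in (14). Therefore

$$\rho^{-j}(w_t^j)_{\pi_j}-(w_t^0)_{\pi_j}=-\frac{sA\nu}nS_j.$$

The right side does not depend on any of the permutations. By (13), the left side of (12) equals

$$-e^{\mathrm i\omega t}\,\frac{Gs^2A\nu}n\,S_j=e^{\mathrm i\omega t}\sigma_j\zeta.$$

So the next iterate also follows the orbit, and the induction closes. ∎

### C. Necessary Step Sizes and Tight Complexity

**Theorem 5.1.** *Let $\kappa\ge32$, and let $(\eta_1,\eta_2)$ be admissible for a shuffling rule.*

1. *If the rule is IG or SO and $n\ge2$, then $\theta\le512$ and $r\ge c(\kappa+\theta^2\kappa^2)$.*
2. *For any rule, if $n\ge3$ and $\theta\le1$, then $r\ge c(\kappa+\theta^4\kappa^2/n^2)$.*
3. *For any rule, if $n\ge3$, $\theta>1$ and $\kappa\ge Cn^2$, then $r\ge c\,\theta^2\kappa^2/n^2$.*

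*Proof.* Lemma 5.1 gives $r>\kappa/4$ and $s<8$ in all cases.

1) For IG, Lemma 5.1 gives $\theta\le512$. Take $\alpha=\tau\ge\theta/512$. By Proposition 5.1(1), one of the inequalities in (10) must fail. If the first fails, then $\alpha^2\kappa^2<\theta\kappa/c_*\lesssim r$. If the second fails, then $\alpha^2\kappa^2<r/c_*$. Either way, the claim follows.

A pair that is inadmissible for IG is also inadmissible for SO. To see this, take the direct sum of all $n!$ relabelings of the bad IG instance, on disjoint variables. This preserves $l$ and $\mu$. The blocks evolve separately, and $\mathcal G^2$ is additive over them. Whichever permutation is drawn, one block keeps $\mathcal G$ bounded away from zero.

2) Repeat the argument for IG, using Proposition 5.1(2) with $\alpha=s\theta=\theta^2/n$.

3) Take $\alpha=\min\{1,s\}\ge s/8$. For large $C$, we have $\mu\theta/\alpha^2\le64n^2/(\kappa\theta)\le c_*$. By Proposition 5.1(2), the second inequality in (10) must fail. ∎

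Theorems 4.1 and 5.1, together with Lemma 5.1 for WR, identify the critical ratio as $\Theta(\kappa+\beta^2\kappa^2)$ for IG, SO, RR and WR whenever $\theta\le c_0$.

To state the consequence for complexity, fix the step sizes. Let $T(\epsilon)$ be the least $T$ such that $\frac1T\sum_{t<T}\mathbb E\,\mathcal G(x_t)^2\le\epsilon^2$ on every instance with gap at most $\Delta$. The best leading coefficient is

$$K^*:=\inf_{\eta_1,\eta_2}\ \limsup_{\epsilon\to0}\ \frac{nT(\epsilon)}{l\Delta\epsilon^{-2}}.$$

**Corollary 5.1.** *Let $\kappa\ge32$.*

1. *For IG and SO with $n\ge2$, $K^*=\Theta(n\kappa^{3/2})$.*
2. *For RR with $n\ge3$ and the infimum restricted to $\theta\le1$, $K^*=\Theta(n\kappa+\sqrt n\,\kappa^{5/4})$.*
3. *For RR with $n\ge3$ and $\kappa\ge Cn^2$, $K^*=\Theta(\sqrt n\,\kappa^{5/4})$ without that restriction.*

*The lower bounds in parts 2 and 3 hold for every shuffling rule.*

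*Proof.* The upper bounds follow from Theorem 4.1 with the steps chosen in Corollary 4.1.

Suppose a pair is inadmissible. For $\varrho>0$, replacing $f_i$ by $\varrho^2f_i(\cdot/\varrho)$ and $z_0$ by $\varrho z_0$ preserves $l$ and $\mu$ and scales the trajectory by $\varrho$. So we may assume that the bad instance has gap at most $\Delta$. Then $T(\epsilon)=\infty$ for small $\epsilon$.

For an admissible pair, take all $f_i=H(x)-\frac\mu2y^2$, where $H(0)=0$ and $H'(x)$ is $x$ clipped to $[-2\epsilon,2\epsilon]$. Start from $(\Delta/(2\epsilon),0)$, which has gap at most $\Delta$. While $x_t\ge4\epsilon$, we have $x_t=x_0-2\epsilon\eta_1t$ and $\mathcal G(x_t)=2\epsilon$. Hence $T(\epsilon)\gtrsim\Delta/(\eta_1\epsilon^2)$ for small $\epsilon$.

It remains to bound $\eta_1=\theta/r$. The three parts of Theorem 5.1 give, respectively,

$$\eta_1\lesssim\frac\theta{\kappa+\theta^2\kappa^2}\le\kappa^{-3/2},$$

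$$\eta_1\lesssim\frac\theta{\kappa+\theta^4\kappa^2/n^2}\le\min\{\kappa^{-1},\sqrt n\,\kappa^{-5/4}\}\qquad(\theta\le1),$$

$$\eta_1\lesssim\frac{n^2}{\kappa^2}\le\sqrt n\,\kappa^{-5/4}\qquad(\theta>1,\ \kappa\ge Cn^2).$$

Substituting these into $n/\eta_1$ proves the lower bounds. ∎

**Remark 5.1.** For constant $\theta$, the ratio $\Theta(\kappa^2)$ used in [1] is necessary for IG and SO, and the data order is the cause. For RR with $\theta=c_0$, the ratio $\Theta(\kappa+\kappa^2/n^2)$ suffices. If moreover $C\kappa\le r\le c\kappa^2/n^2$, then on the instance of Proposition 5.1(2), sampling with replacement converges almost surely while every shuffling rule cycles with the same step sizes.

## VI. Conclusion

We determined the step-size ratio that variance-reduced GDA needs under each standard sampling scheme. With tuned constant steps, IG and SO cost $\Theta(n\kappa^{3/2}\epsilon^{-2})$, as much as an adversarial order. For $\kappa\ge Cn^2$, RR costs $\Theta(\sqrt n\,\kappa^{5/4}\epsilon^{-2})$. No shuffling rule does better in that range, but sampling with replacement does.

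Three cases remain open. We have not determined whether RR benefits from $\theta>1$ when $\kappa<Cn^2$. The lower bound for SO uses dimension of order $n!$, and may fail in low dimension. Finally, the cycling instances use the freedom to have components that are not concave in the dual variable, so the thresholds may be smaller when every component is concave.
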